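# The Optimal Cost of Adaptive Stopping for Kernel Partial Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel partial least squares (KPLS) with cross-validation attains the minimax learning rate without knowing the regularity of the regression function, but it computes its whole path first. We determine how much computation such adaptation needs. Cost is the number of products with the $N\times N$ Gram matrix, in exact arithmetic and in the worst case over bounded kernels and bounded outputs. Let $0<s<1$ be the effective dimension exponent and let $r\ge r_0\ge1/2$. Every algorithm that is rate optimal at regularity $r_0$ needs $N^{\gamma-o(1)}$ products on some problems of regularity $r$, where
$$\gamma=\frac{s}{(1+2s)(2r_0+s)}\max\Big\{\frac{2r_0+1}{2r+1},\ \frac{2-2s}{2-s}\Big\}.$$
A new stopping rule for KPLS attains the minimax rate for all $r\ge r_0$ with $N^\gamma$ products in expectation, up to logarithms. For $r>r_0$, adaptation is therefore polynomially more expensive than learning with known $r$, and polynomially cheaper than always preparing for the roughest case. We also find the exponent when $s$ is only known to lie in a compact subinterval of $(0,1)$.

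**Keywords** Learning theory · Kernel partial least squares · Early stopping · Adaptation · Matrix-vector complexity

**Mathematics Subject Classification** 68T05 · 62G08 · 65F10 · 68Q17

## 1 Introduction

*Kernel partial least squares* (KPLS) [21] is a conjugate gradient method for regression in the reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$ of a Mercer kernel $K$. For a sample $D=\{(x_i,y_i)\}$ put
$$f_{K,D}=\frac1{|D|}\sum_iy_iK(\cdot,x_i),\qquad L_{K,D}f=\frac1{|D|}\sum_if(x_i)K(\cdot,x_i).$$
The $m$-th iterate minimizes the empirical squared error over the Krylov space
$$\mathcal K_m=\operatorname{span}\{f_{K,D},L_{K,D}f_{K,D},\dots,L_{K,D}^{m-1}f_{K,D}\}.$$
Each step takes a bounded number of products with the Gram matrix $\mathbb K=[K(x_i,x_j)]$. Stopping early thus serves two purposes: it prevents overfitting, and it saves computation.

Blanchard and Krämer [4] obtained rates for the related kernel minimal residual method (KMR). Lin and Zhou [16] proved that KPLS attains the minimax rate, and they analysed two stopping rules. The first stops early but depends on the unknown distribution. The second needs no such knowledge, but it cross-validates over $2N$ iterates for a sample of size $N$, so it saves no computation. This leaves a basic question. *Can an algorithm adapt to unknown regularity and still stop as early as one that knows it? If not, how early can it stop?*

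Blanchard, Hoffmann and Reiß [2,3] raised this question for statistical inverse problems. They showed that residual-based rules adapt over a restricted range, and proved lower bounds for rules that monitor a truncated singular value decomposition. Hucker and Reiß [14] analysed such a rule for conjugate gradients. In the regression scaling its error bound has a remainder of order $N^{-1/2}$, which exceeds every rate considered here. Smoothed residuals were studied in [5,9,24]. These results concern particular methods or particular information available to the rule. Lower bounds for all algorithms based on matrix-vector products are known for linear algebra problems [7,10,25], but they do not address adaptation.

We answer the question for all such algorithms, up to a factor $N^{o(1)}$. The upper bound comes from a stopping rule for KPLS. It tests for signal not yet resolved by taking the inner product of residuals from two halves of the sample. The lower bound comes from two kernels that differ by one random feature. The same labels carry signal for one kernel and are statistically indistinguishable from those of a much smoother problem for the other, while telling the kernels apart takes many products.

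## 2 Main Results

Let $\mathcal X$ be an infinite compact metric space. A *problem* is a pair $(K,\rho)$, where $K$ is a Mercer kernel with $K(x,x)\le1$ and $\rho$ is a probability measure on $\mathcal X\times[-1,1]$. The sample $D$ consists of $N$ independent draws from $\rho$, with $N$ even. We write $f_\rho$ for the regression function, $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, $L_K$ for the integral operator of $K$, and $\pi$ for truncation to $[-1,1]$.

Fix $R,C_0>0$. The class $\mathcal P(r,s)$ consists of the problems with
$$f_\rho=L_K^rh_\rho,\quad\|h_\rho\|_\rho\le R,\qquad \mathcal N(\lambda):=\operatorname{Tr}L_K(L_K+\lambda)^{-1}\le C_0\lambda^{-s}\quad(0<\lambda\le1).\tag{1}$$
These are the conditions of [16]. The classes shrink as $r$ grows or $s$ decreases. The minimax squared error has order $N^{-2r/(2r+s)}$ [6,8].

**Definition 1** A *product algorithm* receives $D$ and has access to $K$ only by requesting products $\mathbb Kv$, one vector at a time. Between requests it may randomize and compute without restriction, in exact arithmetic. After a data-dependent number $T$ of requests it returns $\mathbf c\in\mathbb R^N$. Its estimator is $\hat f=\pi\big(\sum_i\mathbf c_iK(\cdot,x_i)\big)$.

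Fix $r_0\ge1/2$ and $0<s_0\le s_1<1$. These numbers describe the range of adaptation. Define
$$\gamma(r,s)=\frac{s}{(1+2s)(2r_0+s)}\max\Big\{\frac{2r_0+1}{2r+1},\frac{2-2s}{2-s}\Big\},\qquad\Gamma(r,s)=\max_{s_0\le\sigma\le s}\gamma(r,\sigma).$$
For $0<\sigma<1$ put
$$t_\sigma=N^{-1/(2r_0+\sigma)},\qquad\theta_\sigma=t_\sigma^{2r_0+1},\qquad\mu_\sigma=t_\sigma^{(2-2\sigma)/(2-\sigma)}.$$
All three increase with $\sigma$. With $\lambda_*(r,\sigma)=\min\{\theta_\sigma^{1/(2r+1)},\mu_\sigma\}$ we have
$$\theta_\sigma=\frac{t_\sigma^{1-\sigma}}N=\frac{\mu_\sigma^{1-\sigma/2}}N,\qquad\lambda_*(r,\sigma)^{-\sigma/(1+2\sigma)}=N^{\gamma(r,\sigma)}.\tag{2}$$

We now describe the stopping rule. Split $D$ into halves $D_1,D_2$ of size $n=N/2$, and write $L_j=L_{K,D_j}$. Let $f_0=0,f_1,\dots$ be the KPLS iterates on $D_1$, and let $\mathcal E$ be the mean squared error on $D_1$. Put
$$g_m=f_{K,D_1}-L_1f_m,\qquad\alpha_m=\sum_{k<m}\frac{\mathcal E(f_k)-\mathcal E(f_m)}{\|g_k\|_K^2}.$$
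The path ends when $g_m=0$. The number $1/\alpha_m$ is the spectral scale that KPLS has reached.

Let $\mathbf A_j$ be the Gram matrix of $D_j$ divided by $n$, and let $\mathbf A=\operatorname{diag}(\mathbf A_1,\mathbf A_2)$. Fix an integer $q$ with $2q\ge(2r_0+1)(2-s_1)/(2-2s_1)$. The *cross residual* at scale $\lambda$ is
$$S(\lambda)=\frac1{n^2}\sum_{i\in D_1,\,j\in D_2}\mathbf w_i\mathbf w_jK(x_i,x_j),\qquad\mathbf w=\big(\lambda(\mathbf A+\lambda)^{-1}\big)^q\mathbf y.$$
We estimate $\mathcal N_D(\lambda)=\operatorname{Tr}\mathbf A(\mathbf A+\lambda)^{-1}$ by the average $\hat{\mathcal N}(\lambda)$ of $z^Tz-\lambda z^T(\mathbf A+\lambda)^{-1}z$ over $\lceil100\log N\rceil$ independent random sign vectors $z$.

Every vector $\lambda(\mathbf A+\lambda)^{-1}z$ above is computed by conjugate gradients, stopped when the residual is at most $\lambda N^{-2}\|z\|$. This changes $S$ by $O(N^{-2})$ and $\hat{\mathcal N}$ by at most $1$. From now on both symbols denote the computed values.

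**Definition 2** For $\lambda=1,\frac12,\frac14,\dots$ compute $S(\lambda)$ and $\hat{\mathcal N}(\lambda)$. Let $\sigma=\sigma(\lambda)$ be the least number in $[s_0,s_1]$ such that $\hat{\mathcal N}(\tau)\le\tau^{-\sigma}\log N$ at all scales $\tau$ visited so far, or $s_1$ if there is none. Let $\hat\lambda$ be the first scale at which
$$\lambda\le t_\sigma,\qquad\text{or}\qquad\lambda\le\mu_\sigma\ \text{ and }\ S(\lambda)\le\theta_\sigma.\tag{3}$$
Stop KPLS at the first index $\hat m$ with $\alpha_{\hat m}\ge1/\hat\lambda$ or $\|g_{\hat m}\|_K\le1/N$. Return $\pi f_{m^*}$, where $m^*\in\{0,\dots,\hat m\}$ minimizes the squared error of $\pi f_m$ on $D_2$.

This is a product algorithm. It uses $r_0,s_0,s_1$, but none of $r,s,R,C_0$. The following theorems are proved in Section 5.

**Theorem 1** *Let $r\ge r_0$ and $s\in[s_0,s_1]$. On $\mathcal P(r,s)$, the algorithm of Definition 2 satisfies*
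$$E\|\pi f_{m^*}-f_\rho\|_\rho^2\le CN^{-\frac{2r}{2r+s}},\qquad E\,T\le CN^{\Gamma(r,s)}\log^5N,$$
*where $C$ depends only on $r,s,r_0,s_0,s_1,q,R,C_0$.*

**Theorem 2** *Let $r\ge r_0\ge1/2$ and $0<s<1$. Suppose that a product algorithm satisfies*
$$\sup_{\mathcal P(r_0,s)}E\|\hat f-f_\rho\|_\rho^2\le N^{-\frac{2r_0}{2r_0+s}+o(1)}.\tag{4}$$
*Then, for every $\gamma'<\gamma(r,s)$,*
$$\sup_{\mathcal P(r,s)}\operatorname{Prob}\big(T>N^{\gamma'}\big)\longrightarrow1.$$
*If the second entry attains the maximum in $\gamma(r,s)$, the supremum may be restricted to problems with $f_\rho=0$.*

An algorithm that adapts to $s$ satisfies (4) at every $\sigma\in[s_0,s]$, and $\mathcal P(r,\sigma)\subset\mathcal P(r,s)$. Hence $\Gamma(r,s)$ is the optimal cost exponent for adaptation to both parameters. Taking $s_0=s_1=s$ shows that $\gamma(r,s)$ is the optimal exponent when $s$ is known.

If $r$ is known as well, take $r_0=r$. The exponent becomes
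$$\gamma^\circ(r,s)=\frac s{(1+2s)(2r+s)}.$$
This is the value suggested by the deterministic conjugate gradient rate $m^{-2r(2+1/s)}$ of [18,26]. The main content of the theorems is the case $r>r_0$, in which
$$\gamma^\circ(r,s)<\gamma(r,s)<\gamma^\circ(r_0,s).$$
For example, let $s=r_0=1/2$, with $s$ known. The exponents are as follows.

| Regularity | $r$ known | $r$ unknown | Fixed budget for $r_0$ |
|---|---|---|---|
| $r=1/2$ | $1/6$ | $1/6$ | $1/6$ |
| $r=1$ | $1/10$ | $1/9$ | $1/6$ |
| $r\to\infty$ | $0$ | $1/9$ | $1/6$ |

In all cases $\Gamma(r,s)\le3-2\sqrt2<0.172$, to be compared with the $2N$ iterates in [16].

The formula for $\gamma$ has a simple interpretation. The faintest signal that must not be missed contributes about $\theta_s$ to $S(\lambda)$. It can be masked by a smooth target, which contributes $\lambda^{2r+1}$, or by fluctuations of order $\lambda^{1-s/2}/N$. Both fall to $\theta_s$ once $\lambda\le\lambda_*$, and reaching that scale costs about $\lambda_*^{-s/(1+2s)}$ products.

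The lower bound is a worst-case statement, and its hard kernels depend on $N$. It counts Gram products, and does not bound the running time of methods that exploit an explicit formula for $K$.

## 3 Error and Length of the KPLS Path

This section is deterministic and assumes only $f_\rho\in\mathcal H_K$. Here $\lesssim$ hides absolute constants. In later sections the constants may depend on the fixed parameters.

Put $\xi_j=f_{K,D_j}-L_jf_\rho$. For $\lambda>0$ define
$$\|u\|_D^2=\langle L_1u,u\rangle_K,\qquad\|u\|_\lambda^2=\|u\|_D^2+\lambda\|u\|_K^2,$$
$$P=\|(L_1+\lambda)^{-1/2}\xi_1\|_K,\qquad B(\alpha)=\|e^{-\alpha L_1/2}f_\rho\|_\lambda,\qquad\varepsilon^2=P^2+B(1/\lambda)^2.$$
The function $B$ is nonincreasing. The two propositions below bound the error and the length of an initial part of the path.

**Proposition 1** *For every $\lambda>0$ and every index $m$ on the path,*
$$\min_{j\le m}\|f_j-f_\rho\|_\lambda^2\lesssim\varepsilon^2+\min\big\{B(\alpha_m)^2,\ \|g_m\|_K^2/\lambda\big\}.$$

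**Proposition 2** *If $\|g_k\|_K>1/N$ for all $k<m$, then for every $\tau>0$,*
$$m\le2\mathcal N_D(\tau)+\sqrt{\tau\alpha_m(1+2\log N)}.$$

We use standard facts about conjugate gradients [12,13]. The residuals $g_0,\dots,g_{m-1}$ form an orthogonal basis of $\mathcal K_m$, and $g_m\perp\mathcal K_m$. Moreover $g_m=p_m(L_1)f_{K,D_1}$ and $f_m=\tilde p_m(L_1)f_{K,D_1}$, where
$$p_m(x)=\prod_{i=1}^m(1-x/z_i),\quad0<z_1<\dots<z_m,\qquad\tilde p_m(x)=\frac{1-p_m(x)}x.$$

Write $\Delta(f)=\mathcal E(f)-\mathcal E(f_\rho)$ and $\Delta_m=\Delta(f_m)$. For $u=f-f_\rho$,
$$\Delta(f)=\|u\|_D^2-2\langle\xi_1,u\rangle_K\ge\|u\|_D^2-2P\|u\|_\lambda.\tag{5}$$
For $k<m$, orthogonality gives
$$\langle g_k,f_m\rangle_K=\langle g_k-g_m,f_m-f_k\rangle_K=\|f_m-f_k\|_D^2=\Delta_k-\Delta_m.$$
Consequently
$$f_m=\sum_{k<m}\frac{\Delta_k-\Delta_m}{\|g_k\|_K^2}\,g_k,\qquad\alpha_m=\tilde p_m(0)=\sum_{i=1}^m\frac1{z_i}.\tag{6}$$
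On $[0,z_1]$, which contains $[0,1/\alpha_m]$, we therefore have $0\le p_m(x)\le e^{-\alpha_mx}$ and $0\le\tilde p_m\le\alpha_m$.

The first lemma is Nemirovskii's argument [17], in the exponential form used in [14].

**Lemma 1** $\Delta_m\le2B(\alpha_m)^2+P^2$.

*Proof* Let $\mathbf y_1$ be the outputs in $D_1$. For $m\ge1$ put $h(x)=p_m(x)/(1-x/z_1)$. The vector $p_m(\mathbf A_1)\mathbf y_1$ is orthogonal to $\mathbf A_1h(\mathbf A_1)\mathbf y_1$, so $n\mathcal E(f_m)=\mathbf y_1^T(p_mh)(\mathbf A_1)\mathbf y_1$. The function $p_mh$ is at most $p_m$ on $[0,z_1]$ and is nonpositive beyond $z_1$. Hence
$$n\mathcal E(f_m)\le\mathbf y_1^Te^{-\alpha_m\mathbf A_1}\mathbf y_1,$$
which also holds for $m=0$. Splitting $\mathbf y_1$ into signal and noise gives
$$\Delta_m\le\|e^{-\alpha_mL_1/2}f_\rho\|_D^2+2\langle e^{-\alpha_mL_1}f_\rho,\xi_1\rangle_K\le B(\alpha_m)^2+2PB(\alpha_m).\qquad\square$$

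**Lemma 2** *Let $M\ge1$, and let $f$ be a convex combination of iterates $f_k$ with $\alpha_k\le M/\lambda$. Then*
$$\|f-f_\rho\|_\lambda^2\le C_M\big(\max\{\Delta(f),0\}+\varepsilon^2\big).\tag{7}$$
*If $M=1$ and $\Delta(f)>\varepsilon^2$, then also*
$$\lambda\Delta(f)\lesssim\|f_{K,D_1}-L_1f\|_K^2.\tag{8}$$

*Proof* Let $F$ be the spectral projection of $L_1$ for $[0,\lambda/M]$. Since $f_k-f_\rho=-p_k(L_1)f_\rho+\tilde p_k(L_1)\xi_1$, we have
$$\|F(f_k-f_\rho)\|_\lambda\le\sqrt e\,B(1/\lambda)+2MP.$$
By convexity the same bound holds for $Fu$, where $u=f-f_\rho$. On the rest of the spectrum, (5) gives
$$\|(I-F)u\|_\lambda^2\le(1+M)\|u\|_D^2\le(1+M)\big(\Delta(f)+2P\|u\|_\lambda\big).$$
Adding the two parts and solving the quadratic inequality proves (7).

Convexity of $\Delta$ gives $\Delta(f)\le2\|f_{K,D_1}-L_1f\|_K\|u\|_K$. Under the further assumptions, (7) gives $\lambda\|u\|_K^2\lesssim\Delta(f)$, and (8) follows. $\square$

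*Proof of Proposition 1.* Let $\Lambda\ge2$ be an absolute constant, chosen below. By Lemma 1, $\Delta_k>\Lambda\varepsilon^2$ implies $\alpha_k<1/\lambda$.

If $\Delta_m>\Lambda\varepsilon^2$, then (7) gives $\|f_m-f_\rho\|_\lambda^2\lesssim\Delta_m$. Lemma 1 and (8) finish this case.

Otherwise let $j\le m$ be the first index with $\Delta_j\le\Lambda\varepsilon^2$. By (7) it suffices to show $\alpha_j\lesssim1/\lambda$, and we may assume $j\ge1$. Put
$$V=\sum_{k<j}\|g_k\|_K^{-2},\qquad\bar f=\frac1V\sum_{k<j}\frac{f_k}{\|g_k\|_K^2}.$$
The function $\bar f$ is the KMR iterate. As in [16], it is used to control the last step of KPLS. Its residual has squared norm $1/V$, and $\Delta(\bar f)\ge\Delta_{j-1}$ because $\bar f\in\mathcal K_{j-1}$. Thus (8) gives
$$\lambda V\Delta_{j-1}\lesssim1.\tag{9}$$

Let $\delta=\Delta_{j-1}-\Delta_j$. By (6),
$$\alpha_j=\alpha_{j-1}+\delta V,\qquad\|f_j-f_{j-1}\|_\lambda^2=\delta+\lambda\delta^2V.$$
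Together with (9), and (7) at index $j-1$, this yields
$$\|f_j-f_\rho\|_\lambda\lesssim\Delta_{j-1}^{1/2}+\delta\Delta_{j-1}^{-1/2}.$$
Now (5) and $P^2\le\Delta_{j-1}/\Lambda$ imply
$$\delta\le\Delta_{j-1}+C\Lambda^{-1/2}(\Delta_{j-1}+\delta),$$
with $C$ independent of $\Lambda$. For large $\Lambda$ we get $\delta\le3\Delta_{j-1}$. By (9), $\alpha_j\lesssim1/\lambda$. $\square$

*Proof of Proposition 2.* Assume $m\ge1$. For $k<m$, the vector $g_k-g_{k+1}=L_1(f_{k+1}-f_k)$ has norm at least $\|g_k\|_K$. Let $e_k$ be its normalization. The $e_k$ with even indices are orthonormal, and so are those with odd indices. We have
$$1=\langle e_k,L_1(L_1+\tau)^{-1}e_k\rangle_K+\tau\langle e_k,(L_1+\tau)^{-1}e_k\rangle_K.$$
The last term is at most $1$ and at most $\tau(\Delta_k-\Delta_{k+1})/\|g_k\|_K^2$, so it is at most the square root of the latter. Summation and the Cauchy–Schwarz inequality give
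$$m\le2\mathcal N_D(\tau)+\sqrt{\tau\alpha_m}\,\Big(\sum_{k<m}\frac{\Delta_k-\Delta_{k+1}}{\Delta_k-\Delta_m}\Big)^{1/2}.$$
Since $1-x\le\log(1/x)$, the sum is at most $1+\log\frac{\Delta_0-\Delta_m}{\Delta_{m-1}-\Delta_m}$. Finally, $\Delta_0-\Delta_m\le1$, and $\|L_1\|\le1$ gives
$$\Delta_{m-1}-\Delta_m\ge\|g_{m-1}-g_m\|_K^2>N^{-2}.\qquad\square$$

## 4 Kernels That Hide a Regression Function

In this section we construct the matrices for Theorem 2. Fix $r,s$, and write $\lambda_*=\lambda_*(r,s)$. Let $\eta>0$ be small, $\omega=N^\eta$ and $J=\lceil2/\eta\rceil$. Constants may depend on $\eta$. Put
$$a=\omega t_s^{r_0},\qquad t=\omega^4t_s,\qquad\lambda=\omega^{14}\lambda_*,$$
and choose integers
$$d\sim\omega^{-15}\lambda_*^{-s},\qquad k\sim\omega^{-6}\lambda_*^{-s/(1+2s)},$$
with $d$ divisible by $J+1$. We take $\eta$ so small that $d$, $k/\omega$, $1/a$ and $1/\lambda$ all grow as positive powers of $N$. For large $N$,
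$$a^2t=\omega^6\theta_s,\qquad t/\lambda\le\omega^{-10},\qquad1+d+k\le N.\tag{10}$$

Let $H=\operatorname{diag}(h_1,\dots,h_d)$ with $h_i=\lambda(1+i/d)$, and let $e=d^{-1/2}(1,\dots,1)^T$. There is $b\in\mathbb R^d$ with
$$\|b\|_\infty\lesssim d^{-1/2},\qquad\langle b,e\rangle=1,\qquad\langle b,H^le\rangle=0\quad(1\le l\le J).\tag{11}$$
To see this, split the indices into progressions of length $J+1$ and step $d/(J+1)$. On each progression, take the Lagrange weights that recover the value at $0$ of a polynomial of degree $J$ from its values at the nodes $h_i$. These weights are bounded in terms of $J$. Multiplying them by $(J+1)d^{-1/2}$ gives $b$.

Let $G\in\mathbb R^{k\times k}$ and $\tilde g\in\mathbb R^k$ have independent centered normal entries of variance $\omega^2\lambda k$. Put $c=(\sqrt k,0,\dots,0)^T$. For $(u,v,w)\in\mathbb R^d\times\mathbb R^k\times\mathbb R$ define
$$Z_1(u,v,w)=\Big(\sqrt t\,\langle b,u\rangle,\ \ H^{1/2}\big(u+\langle c,v\rangle e\big),\ \ Gv+w\tilde g\Big)\in\mathbb R^{1+d+k}.$$
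Put $Z_0(u,v)=Z_1(u,v,0)$ and $A_j=Z_jZ_j^T$. Thus $A_1$ has one more feature than $A_0$.

Let $\psi=(a,0,\dots,0)^T$, and let $\psi^0$ be its orthogonal projection onto the range of $A_0$. Write $\psi^0=\sum_l\psi_l\phi_l$, where the $\phi_l$ are orthonormal eigenvectors of $A_0$ with eigenvalues $\tau_l>0$. The next proposition is proved in the appendix.

**Proposition 3** *With probability tending to one, the following statements hold.*

(a) *For $j=0,1$ and all $\tau>0$, we have $\operatorname{Tr}A_j\lesssim\omega^{-1}$ and $\operatorname{Tr}A_j(A_j+\tau)^{-1}\lesssim\omega^{-1}\tau^{-s}$.*

(b) *All eigenvalues of $A_1$ are at least $t/\omega$, and $\min_l\tau_l\gtrsim\lambda$.*

(c) *We have $\sum_l\tau_l\psi_l^2\lesssim a^2t$ and $\max_l\tau_l\psi_l^2\lesssim a^2t/d$.*

We also need two indistinguishability lemmas. The first is computational. Its proof is the Wishart argument of Braverman, Hazan, Simchowitz and Woodworth [7]; see also [25] for rank testing.

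**Lemma 3** *Let $W_0,W_1$ be standard $k\times k$ Wishart matrices with $k-1$ and $k$ degrees of freedom. For any randomized procedure making $m<k$ adaptive products, the laws of its output under $W_0$ and $W_1$ are within $\sqrt{m/(k-m)}$ in total variation.*

*Proof* We may assume that the queries are orthonormal. Let $W$ have $\nu$ degrees of freedom, and rotate the first query to the first coordinate vector. Then $W_{11}\sim\chi^2_\nu$, and the rest of the first column is $W_{11}^{1/2}z$ with $z$ standard normal. The Schur complement is a standard Wishart matrix of size $k-1$ with $\nu-1$ degrees of freedom. These three objects are independent, and later queries amount to queries to the Schur complement.

By induction, the transcript is a function, not depending on $\nu$, of independent variables $\chi^2_\nu,\dots,\chi^2_{\nu-m+1}$ and further randomness whose law does not depend on $\nu$. The symmetrized Kullback–Leibler divergence between $\chi_i^2$ and $\chi_{i+1}^2$ is
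$$\tfrac12\big(E\log\chi^2_{i+1}-E\log\chi_i^2\big)\le\tfrac12\big(E\log\chi^2_{i+2}-E\log\chi_i^2\big)=1/i.$$
Sum these bounds and apply Pinsker's inequality. $\square$

The second lemma is statistical, and is Ingster's second moment method [15]. Let $Q_f$ be the law of $N$ independent pairs with $x\sim\rho_X$, $y\in\{-1,1\}$ and $E(y|x)=\pi f(x)$.

**Lemma 4** *Let $\|f\|_\infty\le1/2$, let $\delta$ be a random function, and let $\delta'$ be an independent copy. All may depend on $N$. If*
$$\operatorname{Prob}\big(\|\delta\|_\infty\le\tfrac12\big)\to1,\qquad\limsup E\exp\Big(N\int\frac{\delta\delta'}{1-f^2}\,d\rho_X\Big)\le1,$$
*then the total variation distance between $E\,Q_{f+\delta}$ and $Q_f$ tends to zero.*

*Proof* Conditioning on $\|\delta\|_\infty\le1/2$ changes the mixture by $o(1)$. For two such functions, the product of the likelihood ratios with respect to $Q_f$ has mean
$$\Big(1+\int\frac{\delta\delta'}{1-f^2}\,d\rho_X\Big)^N.$$
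So the likelihood ratio of the conditioned mixture has mean one and second moment at most $1+o(1)$. $\square$

## 5 Proofs of the Main Results

For Theorem 1 we need some probabilistic estimates, proved in the appendix. Write $\Phi_j=\lambda(L_j+\lambda)^{-1}$. Every scale visited in Definition 2 belongs to
$$\mathcal G=\{2^{-\ell}:\ell\ge0,\ 2^{-\ell}>t_{s_0}/2\},$$
which has $O(\log N)$ elements. We regard $S$ and $\hat{\mathcal N}$ as defined on all of $\mathcal G$.

**Proposition 4** *Under the assumptions of Theorem 1, the following statements hold.*

(a) *For $0<\lambda\le1$, the quantity $\varepsilon$ of Section 3 satisfies $E\varepsilon^2\lesssim\lambda^{2r}+\lambda^{-s}/N$.*

(b) *For $\lambda\in\mathcal G$ there is a random variable $\zeta(\lambda)\ge0$ with*
$$\|\Phi_1^qL_1f_\rho\|_K^2\le2S(\lambda)+\zeta(\lambda),\qquad E\zeta(\lambda)\lesssim\lambda^{1-s/2}/N.$$

(c) *On an event $\Omega$ of probability $1-O(N^{-2})$, we have $L_K+\lambda\preceq2(L_1+\lambda)$ for all $\lambda\ge t_{s_0}/2$. On the same event, for all $\lambda\in\mathcal G$,*
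$$\mathcal N_D(\lambda)\lesssim\lambda^{-s},\qquad\tfrac12\mathcal N_D(\lambda)-1\le\hat{\mathcal N}(\lambda)\le2\mathcal N_D(\lambda)+1,$$
$$S(\lambda)\lesssim\lambda^{2r+1}+\lambda^{2q}+\frac{\lambda\sqrt{1+\mathcal N_D(\lambda)}\,\log N}N.$$

*Proof of Theorem 1.* We may assume that $N$ is large. The proof has three steps.

*Step 1. The estimated exponent.* On $\Omega$ we have $\hat{\mathcal N}(\tau)\le\tau^{-s}\log N$ throughout $\mathcal G$. Hence $\sigma(\lambda)\le s$ at each visited scale, and its defining inequalities hold. Since $\mathcal N_D$ is monotone, it follows that
$$\mathcal N_D(\tau)\lesssim\tau^{-\sigma(\lambda)}\log N\qquad(\lambda\le\tau\le1).\tag{12}$$

*Step 2. The learning rate.* Apply Proposition 1 with $\lambda=N^{-1/(2r+s)}\ge t_s$. By the definition of $\hat m$,
$$\min_{j\le\hat m}\|f_j-f_\rho\|_\lambda^2\lesssim\varepsilon^2+\frac1{N^2\lambda}+B(1/\hat\lambda)^2.\tag{13}$$
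If $\hat\lambda\le\lambda$, the last term is at most $\varepsilon^2$.

Suppose that $\hat\lambda>\lambda$ and that $\Omega$ holds. Then $\hat\lambda>t_s\ge t_{\sigma(\hat\lambda)}$, so the second alternative in (3) applies. It gives $\hat\lambda\le\mu_s$ and $S(\hat\lambda)\le\theta_s$. Treating $x\le\lambda$ and $x>\lambda$ separately, we find
$$(x+\lambda)e^{-x/\hat\lambda}\lesssim(x+\lambda)e^{-x/\lambda}+\frac{x^2}\lambda\Big(\frac{\hat\lambda}{x+\hat\lambda}\Big)^{2q}.$$
By spectral calculus and Proposition 4(b),
$$B(1/\hat\lambda)^2\lesssim\varepsilon^2+\frac1\lambda\Big(\theta_s+\sum_{\tau\in\mathcal G,\ \tau\le\mu_s}\zeta(\tau)\Big).$$
By (2), the sum has expectation $O(\theta_s)$, and
$$\frac{\theta_s}\lambda=\frac{t_s^{1-s}}{N\lambda}\le\frac{\lambda^{-s}}N=\lambda^{2r}.$$
Also $\|u\|_\rho^2\le2\|u\|_\lambda^2$ on $\Omega$. Combining these facts with (13) and Proposition 4(a) gives
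$$E\Big[1_\Omega\min_{j\le\hat m}\|f_j-f_\rho\|_\rho^2\Big]\lesssim N^{-2r/(2r+s)}.\tag{14}$$

The validation step follows [16, Section 5]. Condition on $D_1$. The whole path has at most $n+1$ elements. The excess squared loss of $\pi f_m$ is bounded, has mean $\mathcal R_m=\|\pi f_m-f_\rho\|_\rho^2$, and has variance at most $16\mathcal R_m$. By Bernstein's inequality, with probability $1-1/N$ its average over $D_2$ is within $\mathcal R_m/2+C\log N/N$ of $\mathcal R_m$ for all $m$ simultaneously. On this event,
$$\mathcal R_{m^*}\le3\min_{j\le\hat m}\mathcal R_j+4C\frac{\log N}N.$$
Because the event covers the whole path, the dependence of $\hat m$ on $D_2$ is harmless. Truncation does not increase the error, and $\mathcal R_{m^*}\le4$ always. Hence (14) proves the first assertion.

*Step 3. The cost.* The rule does not stop at scale $1$. Work on $\Omega$, and now put $\lambda=2\hat\lambda$, $\sigma=\sigma(\lambda)$ and $\lambda_*=\lambda_*(r,\sigma)$. Since (3) fails at $\lambda$, either $\lambda>\mu_\sigma\ge\lambda_*$, or, by Proposition 4(c) and (12),
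$$\theta_\sigma<S(\lambda)\lesssim\Big(\lambda^{2r+1}+\lambda^{2q}+\frac{\lambda^{1-\sigma/2}}N\Big)\log^2N.$$
At $\lambda_*$, each term in parentheses is at most $\theta_\sigma$, by (2) and the choice of $q$. Each has exponent at least $1/2$. In both cases, therefore,
$$\lambda\gtrsim\lambda_*/\log^4N.\tag{15}$$

Take $\tau=\lambda^{1/(1+2\sigma)}$, so that $\tau^{-\sigma}=\sqrt{\tau/\lambda}=\lambda^{-\sigma/(1+2\sigma)}$. Consider a linear system with matrix $\mathbf A+\lambda'$, where $\lambda'\ge\hat\lambda$. At most $2\mathcal N_D(\tau)$ of its eigenvalues exceed $\tau+\lambda'$.

As in [1], take the polynomial with value one at zero whose roots are these eigenvalues. It is bounded by one on $[\lambda',\tau+\lambda']$. Multiplying it by a Chebyshev polynomial for that interval shows that conjugate gradients reach the prescribed tolerance in
$$O\big(\mathcal N_D(\tau)+\sqrt{1+\tau/\lambda'}\,\log N\big)=O\big(\lambda^{-\sigma/(1+2\sigma)}\log N\big)$$
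steps. Proposition 2 at index $\hat m-1$ gives the same bound for $\hat m$.

There are $O(\log^2N)$ systems. Each step takes $O(1)$ Gram products, including the evaluation of a KPLS iterate on $D_2$. Since $\sigma/(1+2\sigma)<1/3$, (15) and (2) yield
$$T\lesssim N^{\gamma(r,\sigma)}\log^5N\le N^{\Gamma(r,s)}\log^5N\quad\text{on }\Omega.$$
Off $\Omega$, finite termination of conjugate gradients gives $T\lesssim N\log^2N$. This contributes $O(1)$ to the expectation. $\square$

*Proof of Theorem 2.* We use the construction of Section 4, with $7\eta<\gamma(r,s)-\gamma'$. The proof has four steps.

*Step 1. From matrices to learning problems.* Let $\rho_X$ be uniform on $N^2$ fixed points of $\mathcal X$. Identify $z\in\mathbb R^{N^2}$ with the function whose values at these points are $Nz_i$. This is an isometry onto $L^2_{\rho_X}$.

Let $U:\mathbb R^{1+d+k}\to\mathbb R^{N^2}$ be an independent Haar isometry. Let $K_j$ have matrix $N^2UA_jU^T$ on the chosen points, so that its integral operator is $UA_jU^T$. Extend it to $\mathcal X$ by interpolating its feature map with a continuous partition of unity. This gives a Mercer kernel and does not increase the maximum of its diagonal.

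A uniform unit vector in $\mathbb R^{N^2}$ has all coordinates $O(\sqrt{\log N}/N)$ with probability $1-N^{-2}$. Apply this to the images of the eigenvectors of $A_j$, and of $\psi$, $\psi^0$ and $\psi-\psi^0$. With probability tending to one,
$$\sup_xK_j(x,x)\lesssim\operatorname{Tr}A_j\cdot\log N=o(1),$$
and the functions $U\psi$, $U\psi^0$ and $U(\psi-\psi^0)$ have supremum norm $O(a\sqrt{\log N})=o(1)$. By Proposition 3(a), both kernels also satisfy the effective dimension condition in (1).

We compare four random experiments.

| Experiment | Kernel | Law of the sample |
|---|---|---|
| I | $K_1$ | $Q_{U\psi}$ |
| II | $K_0$ | $Q_{U\psi}$ |
| III | $K_0$ | $Q_{U\psi^0}$ |
| IV | $K_0$ | $Q_0$ |

Put $m=\lfloor k/\omega\rfloor$, which exceeds $N^{\gamma'}$ for large $N$. Consider the event
$$\mathcal F=\{T\le m,\ \|\hat f\|_\rho\le a/2\}.$$

By Proposition 3(b),
$$\|A_1^{-r_0}\psi\|\le a(\omega/t)^{r_0}=\omega^{1-3r_0}\to0.$$
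So the problem in experiment I lies in $\mathcal P(r_0,s)$ with probability tending to one. Its regression function has norm $a$, and the right side of (4) is $o(a^2)$. Hence
$$\operatorname{Prob}_{\rm I}(\mathcal F)\to0.\tag{16}$$

*Step 2. Few products cannot separate I from II.* The columns of $Z_j$ belonging to $v_2,\dots,v_k$ and $w$ vanish outside the last $k$ rows. Therefore
$$A_j=A'+\operatorname{diag}\big(0,0,\omega^2\lambda k\,W_j\big),$$
where $W_j$ is as in Lemma 3 and $A'$ is built from the remaining columns. In both experiments $(A',U,D)$ has the same law and is independent of $W_j$.

Given $(A',U,D)$, one Gram product can be simulated with one product by $W_j$. One more product gives $\hat f$ on the support of $\rho_X$. Thus $m+1=o(k)$ products decide whether $\mathcal F$ occurs. Lemma 3 and (16) give $\operatorname{Prob}_{\rm II}(\mathcal F)\to0$.

*Step 3. No test separates II from III.* Condition on $A_0$ and on the restriction of $U$ to its range. These determine $K_0$ and $f=U\psi^0$. The difference $\delta=U(\psi-\psi^0)$ is uniform on a sphere of radius at most $a$, in a subspace of dimension at least $N^2/2$.

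A uniform unit vector $z$ in dimension $n'$ satisfies $Ee^{\langle x,z\rangle}\le e^{\|x\|^2/(2n')}$. When $\|f\|_\infty\le1/2$, it follows that
$$E\exp\Big(N\int\frac{\delta\delta'}{1-f^2}\,d\rho_X\Big)\le e^{Ca^4}\to1.$$
The supremum norm conditions of Lemma 4 hold with conditional probability tending to one, in probability, by Step 1. Thus the joint laws of kernel and sample in II and III have total variation distance $o(1)$. In particular, $\operatorname{Prob}_{\rm III}(\mathcal F)\to0$.

*Step 4. Reaching the class $\mathcal P(r,s)$.* By Proposition 3 and (10),
$$\|\psi^0\|^2\lesssim a^2t/\lambda=o(a^2).$$

Suppose first that $\lambda_*^{2r+1}=\theta_s$. Then
$$\sum_l\tau_l^{-2r}\psi_l^2\lesssim\frac{a^2t}{\lambda^{2r+1}}=\omega^{6-14(2r+1)}\to0.$$
So the problem in III lies in $\mathcal P(r,s)\subset\mathcal P(r_0,s)$ with probability tending to one. By (4), $\|\hat f\|_\rho\le a/2$ with probability tending to one. Therefore $\operatorname{Prob}_{\rm III}(T\le m)\to0$.

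Suppose next that $\lambda_*=\mu_s$, so that $\theta_s=\lambda_*^{1-s/2}/N$. Proposition 3(b,c) gives
$$N^2\sum_l\psi_l^4\lesssim\frac{N^2}d\Big(\frac{a^2t}\lambda\Big)^2\lesssim\omega^{-1}.$$
Condition on $A_0$ and on the lines spanned by the vectors $U\phi_l$. These determine $K_0$, while the signs of the $U\phi_l$ remain independent and uniform. For $\delta=U\psi^0$,
$$E\exp\Big(N\int\delta\delta'\,d\rho_X\Big)=\prod_l\cosh(N\psi_l^2)\le\exp\Big(\frac{N^2}2\sum_l\psi_l^4\Big)\to1.$$
Lemma 4 with $f=0$ gives $\operatorname{Prob}_{\rm IV}(\mathcal F)\to0$. In IV we have $f_\rho=0$, so (4) again implies $\operatorname{Prob}_{\rm IV}(T\le m)\to0$.

In either case we have a random problem that lies in $\mathcal P(r,s)$ and has $T>N^{\gamma'}$ with probability tending to one. A supremum over the class is at least the corresponding average, which proves the theorem. $\square$

## 6 Appendix

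This appendix proves Propositions 3 and 4.

*Proof of Proposition 3.* We use three facts about a standard Gaussian $k\times k$ matrix $G_0$:

- its norm is $O(\sqrt k)$ with probability tending to one;
- its least singular value is below $x/\sqrt k$ with probability $O(x)$ [11];
- for a fixed unit vector $z$, both $\|G_0^{-1}z\|^{-2}$ and $\|G_0^{-T}z\|^{-2}$ have law $\chi_1^2$.

With probability tending to one, therefore,
$$\|G\|^2+\|\tilde g\|^2\lesssim\omega^2\lambda k^2,\qquad\|G^{-1}\|^2\le\frac1{\omega\lambda},\qquad\|G^{-T}c\|^2\le\frac1{\omega\lambda}.\tag{17}$$
Moreover $\langle c,G^{-1}\tilde g\rangle/\sqrt k$ is standard Cauchy, and $\|G^{-1}\tilde g\|/\sqrt k$ is bounded in probability. We work under (17) and write $\beta=\langle c,v\rangle$.

(a) Separate the first $d$ columns of $Z_j$ from the rest. This writes $A_j$ as a sum of two positive semidefinite matrices. One has rank at most $d$ and norm $O(\lambda)$. The other has rank at most $k+1$ and norm $O(\omega^2\lambda k^2)$. We have
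$$d\lambda^s\lesssim\omega^{14s-15}\le\omega^{-1},\qquad k(\omega^2\lambda k^2)^s\lesssim\omega^{4s-6}\le\omega^{-1}.$$
In particular both norms are $O(1)$, and the trace bound follows. The function $A\mapsto\operatorname{Tr}A(A+\tau)^{-1}$ is subadditive and at most $\operatorname{rank}(A)(\|A\|/\tau)^s$. This gives the other bound.

(b) If $\|Z_0(u,v)\|^2\le\lambda$, then $\|u+\beta e\|\le1$, and (17) gives $\|v\|\le1$ and $|\beta|\le1$. Hence $\|(u,v)\|\le3$, and all $\tau_l\ge\lambda/9$.

If $\|Z_1(u,v,w)\|^2\le t$, then $|\langle b,u\rangle|\le1$ and $\|u+\beta e\|\le1$. Since $\beta=\langle b,u+\beta e\rangle-\langle b,u\rangle$, both $\beta$ and $\|u\|$ are $O(1)$. By (17),
$$\|v+wG^{-1}\tilde g\|\le1,\qquad|\beta+w\langle c,G^{-1}\tilde g\rangle|\le1.$$
Thus $\sqrt k|w|$, and then $\|v\|$, are bounded in probability, uniformly over such $(u,v,w)$. With probability tending to one, all these vectors have squared norm at most $\omega$. As $Z_1$ is square, the least eigenvalue of $A_1$ is at least $t/\omega$.

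(c) The vectors $(u^l,v^l)=\tau_l^{-1/2}Z_0^T\phi_l$ are orthonormal eigenvectors of $Z_0^TZ_0$, and
$$\tau_l\psi_l^2=a^2t\,\langle b,u^l\rangle^2.$$
Bessel's inequality and $\|b\|\lesssim1$ give the first claim.

It remains to prove $\langle b,u\rangle^2\lesssim1/d$ for every unit eigenvector $(u,v)$ with eigenvalue $\tau$. The eigenvalue equations are
$$(\tau-H)u=t\langle b,u\rangle b+\beta He,\tag{18}$$
$$(G^TG-\tau)v=-\langle e,H(u+\beta e)\rangle c=\big(t\langle b,u\rangle-\tau\langle e,u\rangle\big)c,\tag{19}$$
where the last equality uses (18) and $\langle b,e\rangle=1$.

Suppose that $\tau\le\sqrt\omega\,\lambda$. By (17), $0\le\langle c,(G^TG-\tau)^{-1}c\rangle\le2/(\omega\lambda)$. Hence (19) gives
$$|\beta|\lesssim\omega^{-1/2}d^{-1/2}\|u\|_1.$$
Inserting this into (18) and using (10), we get
$$|\tau-h_i|\,|u_i|\lesssim\frac{\lambda\|u\|_1}{\sqrt\omega\,d}.$$
Let $h_{i_0}$ be a node nearest to $\tau$. For $i\ne i_0$ we have $|\tau-h_i|\ge\lambda|i-i_0|/(2d)$. Summing over these $i$ yields
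$$\|u\|_1\le1+C\omega^{-1/2}\log d\,\|u\|_1.$$
So $\|u\|_1\le2$ for large $N$, and $|\langle b,u\rangle|\le2\|b\|_\infty\lesssim d^{-1/2}$.

Suppose that $\tau>\sqrt\omega\,\lambda$. Solving (18) and using the vanishing moments in (11) gives
$$\langle b,u\rangle\big(1-t\langle b,(\tau-H)^{-1}b\rangle\big)=\beta\sum_{l>J}\tau^{-l}\langle b,H^le\rangle.$$
The factor in parentheses is $1-o(1)$, and $|\beta|\le\sqrt k$. Therefore $\langle b,u\rangle^2\lesssim k\omega^{-J}\le kN^{-2}\le1/d$. $\square$

*Proof of Proposition 4.* Put $\Phi=\lambda(L_K+\lambda)^{-1}$, acting on $\mathcal H_K$. For a fixed integer $l\ge0$,
$$\Phi_j^l-\Phi^l=\frac1\lambda\sum_{i=1}^l\Phi_j^{l+1-i}(L_K-L_j)\Phi^i.$$
The deterministic function $v=\Phi^if_\rho$ satisfies $\|v\|_K\le R$ and $\|v\|_\rho^2\le\lambda R^2$. Thus $(L_K-L_j)v$ is an average of independent centered vectors with norm $O(1)$ and second moment $O(\lambda)$. It follows that
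$$E\|(\Phi_j^l-\Phi^l)f_\rho\|_K^2\lesssim\frac1{N\lambda}.\tag{20}$$
For $\lambda\in\mathcal G$ we have $N\lambda\gtrsim\log N$. Bernstein's inequality in Hilbert space [19] then bounds the same squared norm by $C\log N/(N\lambda)$ with probability $1-O(N^{-3})$. Also $E\mathcal N_D(\lambda)\le2\mathcal N(\lambda)$, by concavity.

(a) Given the inputs, $\xi_j$ is centered with covariance at most $L_j/n$. Hence $EP^2\lesssim\lambda^{-s}/N$. With $l=\lceil r\rceil$,
$$B(1/\lambda)^2\lesssim\lambda\|\Phi_1^lf_\rho\|_K^2,\qquad\|\Phi^lf_\rho\|_K\le R\lambda^{r-1/2}.$$
By (20), $EB(1/\lambda)^2\lesssim\lambda^{2r}+1/N$.

(b) Put $v_j=\Phi_j^qL_jf_\rho$ and $\nu_j=\Phi_j^q\xi_j$. Then
$$S(\lambda)=\langle v_1+\nu_1,v_2+\nu_2\rangle_K+O(N^{-2}),\tag{21}$$
and $N^{-2}\lesssim\lambda/N$. Since $v_j=\lambda(\Phi_j^{q-1}-\Phi_j^q)f_\rho$, (20) gives
$$E\|v_j-\Phi^qL_Kf_\rho\|_K^2\lesssim\lambda/N.\tag{22}$$

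We can write $\nu_j=\sum_{i\in D_j}(y_i-f_\rho(x_i))a_i$, where the vectors $a_i$ depend only on the inputs and $\sum_{i\in D_j}a_i\otimes a_i=\Phi_j^{2q}L_j/n$. This operator has norm at most $\lambda/n$ and trace at most $\lambda\mathcal N_D(\lambda)/n$. Given the inputs, $\nu_1$ and $\nu_2$ are independent and centered. Therefore
$$E\langle\nu_1,\nu_2\rangle_K^2\lesssim\frac{\lambda^{2-s}}{N^2},\qquad E\langle z,\nu_j\rangle_K^2\lesssim\frac\lambda N\,E\|z\|_K^2\tag{23}$$
for every $z$ that depends only on the inputs.

Let $z=v_1/\|v_1\|_K$, with $z=0$ if $v_1=0$. Expanding (21) gives
$$S(\lambda)\ge\tfrac12\|v_1\|_K^2-\tfrac12\langle z,v_2-v_1+\nu_1+\nu_2\rangle_K^2-|\langle v_2-v_1,\nu_1\rangle_K|-|\langle\nu_1,\nu_2\rangle_K|-CN^{-2}.$$
Take $\zeta(\lambda)$ to be twice the sum of the subtracted terms. Its expectation is $O(\lambda^{1-s/2}/N)$ by (22) and (23).

(c) We show that each estimate holds at a fixed scale with probability $1-O(N^{-3})$. A union bound over $\mathcal G$ then completes the proof.

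By [23], if $\lambda\ge\frac9n\log\frac n\delta$, then $L_K+\lambda\preceq2(L_j+\lambda)$ with probability at least $1-\delta$. (The inequality is automatic for $\lambda\ge\|L_K\|$.) Apply this for $j=1,2$ at $\lambda=t_{s_0}/2$. It then holds for all larger $\lambda$, and it implies
$$\mathcal N_D(\lambda)\le\frac2n\sum_{i=1}^N\langle K(\cdot,x_i),(L_K+\lambda)^{-1}K(\cdot,x_i)\rangle_K.$$
The summands are independent, lie in $[0,1/\lambda]$, and have mean $\mathcal N(\lambda)$. Bernstein's inequality gives
$$\mathcal N_D(\lambda)\lesssim\mathcal N(\lambda)+\frac{\log N}{N\lambda}\lesssim\lambda^{-s}.$$

By [20], an average over $24\log(2/\delta)$ random sign vectors estimates the trace of a positive semidefinite matrix to relative error $1/2$ with probability at least $1-\delta$. This gives the bounds for $\hat{\mathcal N}$.

Finally, $\|\Phi^qL_Kf_\rho\|_K^2\le R^2(\lambda^{2r+1}+\lambda^{2q})$. The high probability form of (20) therefore gives
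$$\|v_j\|_K^2\lesssim\lambda^{2r+1}+\lambda^{2q}+\frac{\lambda\log N}N.$$
Apply Hoeffding's inequality, in its scalar and Hilbert space forms [19], to the representation of $\nu_j$ in (b). We obtain
$$\|\nu_1\|_K^2\lesssim\frac{\lambda\mathcal N_D(\lambda)\log N}N,\qquad\langle z,\nu_j\rangle_K^2\lesssim\frac{\lambda\log N}N\|z\|_K^2$$
for the pairs $(z,j)=(v_2,1)$, $(v_1,2)$ and $(\nu_1,2)$. For the last pair we also condition on $D_1$. Substitution in (21) gives the bound for $S(\lambda)$. $\square$
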